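# An SQP Algorithm with Random Active Set for Constrained Minimax Problems: Global Convergence and the Trade-Off between Function and Gradient Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A penalty-free SQP algorithm with a random active set is proposed for inequality constrained minimax problems with $M$ functions. For continuously differentiable data every accumulation point is stationary, and it is a KKT point if a Mangasarian–Fromovitz condition holds there. Suppose also that a Lipschitz constant of the gradients is known and that the objective is bounded along the run. Then, for any $1\le t\le M^{1/3}$, an $\varepsilon$-stationary point is found with $\tilde O(t^{2/3}\varepsilon^{-2})$ evaluations of the vector of functions and an expected $\tilde O(M+Mt^{-1}\varepsilon^{-2})$ evaluations of single gradients. In high dimension this whole trade-off is optimal, up to logarithms, among randomized algorithms that move in the span of the computed gradients. The lower bound extends to all randomized algorithms when evaluations have any fixed finite accuracy.

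## 1. Introduction

Worst-case design leads to the constrained minimax problem

$$\min_{x\in\mathbb R^n}F(x)=\max_{j\in J}f_j(x)\quad\text{s.t.}\quad g_i(x)\le0,\ i\in I. \tag{1}$$

List all the $f_j$ and $g_i$ as $\varphi_1,\dots,\varphi_M$, where $M\ge2$, and put

$$h(x)=\max\{0,\ g_i(x):i\in I\},\qquad I(x)=\{i\in I:g_i(x)=h(x)\}.$$

For large $M$, active set methods such as [1, 3] try to save work by differentiating only some of the functions. Luo and Wang [1, Theorem 9] state that all accumulation points of their active set filter-SQP algorithm are KKT points. They assume linear independence at every point and uniformly positive definite, bounded matrices $H_k$, and they propose removing these two hypotheses as future work.

Their acceptance test has to be changed in any case. Take $F(x)=x^2$, $g_1(x)=x-2$, $H_k=1$, $x^0=1$ and active set tolerance $1/2$. All their hypotheses hold. Every feasible point passes their filter test, and the iterates alternate between $1$ and $-1$.

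Convergence alone can be restored by the improvement function of Polak and He [2]. The harder question is how much work an active set can save. We count two operations:

- a *value call* returns $(\varphi_1(x),\dots,\varphi_M(x))$;
- a *gradient call* returns one chosen $\nabla\varphi_l(x)$.

This is the natural count when one simulation gives all values and each gradient needs its own adjoint computation.

Let $T=\sigma\Delta/\varepsilon^2$, where $\sigma$ is a Lipschitz constant of the gradients and $\Delta$ bounds the total decrease. Methods that linearize every function take $O(\varepsilon^{-2})$ iterations [4–6], with $M$ gradients in each. Subgradient methods for Lipschitz data avoid the factor $M$ but take $O(\varepsilon^{-4})$ steps [7, 8]; see [9] for a deterministic lower bound on general weakly convex functions. Our algorithm keeps the order $\varepsilon^{-2}$ and, omitting logarithms, has the following costs.

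| Method | Value calls | Gradient calls |
|---|---|---|
| Full linearization | $T$ | $MT$ |
| Algorithm B, $1\le t\le M^{1/3}$ | $t^{2/3}T$ | $M+MT/t$ |
| Algorithm B, $t=M^{1/3}$ | $M^{2/9}T$ | $M+M^{2/3}T$ |

We also prove a matching lower bound. For span algorithms in high dimension with $\nu T$ value calls, where $\nu$ is at least a constant times $\log^2M$, the optimal number of gradient calls is

$$\tilde\Theta\big(M+M^{2/3}T+\nu^{-3/2}MT\big). \tag{2}$$

To our knowledge, neither side of this trade-off was known.

The closest results concern convex problems. A maximum of convex losses can be minimized with $\tilde O(\varepsilon^{-2/3})$ passes over the values [10, 11]. Karmarkar, O'Carroll and Sidford [12] solve matrix games with $\tilde O(\varepsilon^{-2/3})$ exact two-sided matrix-vector products, matching the lower bound of [13]. These bounds depend on the size of the gradients. Our subproblem solver depends only on their change since they were stored.

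Several ingredients are borrowed. Periodic full gradients come from variance reduction [14]. Learning a low-rank model inside an extragradient method [15] comes from [12], and the step size rule is of Monteiro–Svaiter type [16]. Our additional device is to reduce the weight of a function whenever part of its gradient is learned; it resembles the second-order corrections of [17]. The lower bound uses the chains and random embeddings of [18], difference chains as in [10], and pointer chasing [19].

Section 2 states the algorithm. Section 3 proves convergence and the upper bounds, and Section 4 proves the lower bounds. Section 5 concludes.

## 2. SQP Algorithm with Random Active Set

Fix $\sigma>0$. Following [2], set

$$c_l(y;x)=\begin{cases}\varphi_l(y)-F(x)-h(x)&\text{for an objective,}\\ \varphi_l(y)-h(x)&\text{for a constraint,}\end{cases}\qquad \Psi(y;x)=\max_lc_l(y;x).$$

Then $\Psi(x;x)=0$. Let $\ell_x(d)=\max_l\{c_l(x;x)+\nabla\varphi_l(x)^Td\}$. The main direction $d(x)$ solves the quadratic program

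$$\theta(x)=-\min_d\Big\{\ell_x(d)+\frac\sigma2\|d\|^2\Big\}. \tag{3}$$

Strong convexity and duality give

$$\frac\sigma2\|d(x)\|^2\le\theta(x)=\min_p\Big\{-\sum_lp_lc_l(x;x)+\frac1{2\sigma}\Big\|\sum_lp_l\nabla\varphi_l(x)\Big\|^2\Big\}, \tag{4}$$

where $p$ ranges over the probability vectors in $\mathbb R^M$.

**Definition 1.** A point $x$ is *stationary* if $\theta(x)=0$, and *$\varepsilon$-stationary* if $2\sigma\theta(x)\le\varepsilon^2$.

By (4), a stationary point is a Fritz John point or an infeasible stationary point of $h$. An $\varepsilon$-stationary point passes the usual SQP test $\sigma\|d(x)\|\le\varepsilon$.

**Algorithm B**

*Step 0.* Choose $x^0$ and $t\ge1$. Set $r_{-1}=\infty$, $R=\lceil\log_2(4t)\rceil$ and $k=0$.

*Step 1.* Evaluate all gradients at $x^k$, and compute $d^k=d(x^k)$ and $\theta_k=\theta(x^k)$. Stop if $\theta_k=0$. Set $r_k=\min\{r_{k-1},\sqrt{\theta_k/(32\sigma)}\}$.

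*Step 2.* Take the largest $\alpha_k\in\{1,\frac12,\frac14,\dots\}$ with $\Psi(x^k+\alpha_kd^k;x^k)\le-\alpha_k\theta_k/2$. Accept $y=x^k+\alpha_kd^k$, and set $Z=\|y-x^k\|/r_k$.

*Step 3.* If $Z>t$, go to Step 4. Otherwise run Procedure P at $y$, at most $R$ times, until its output $\bar d$ satisfies

$$\Psi(y+r_k\bar d;y)\le-\sigma r_k^2(1+\|\bar d\|). \tag{5}$$

If this happens, accept $y:=y+r_k\bar d$, add $1+\|\bar d\|$ to $Z$, and repeat Step 3. If all $R$ runs fail, go to Step 4.

*Step 4.* Set $x^{k+1}=y$ and $k:=k+1$, and return to Step 1.

To describe Procedure P, write $r=r_k$ and define

$$c_l=\frac{c_l(y;y)}{\sigma r^2},\qquad b_l=\frac{\nabla\varphi_l(x^k)}{\sigma r},\qquad e_l=\frac{\nabla\varphi_l(y)}{\sigma r}-b_l.$$

Let $B$ and $E$ have rows $b_l^T$ and $e_l^T$. The matrix $B$ is known, and each row of $E$ costs one gradient call. Put

$$\Lambda=2(1+\ln M),\quad N=\lceil19t^{2/3}\Lambda\rceil,\quad N_0=\Big\lceil\frac{1000t^2\Lambda}N\Big\rceil,\quad\bar\eta=\frac{2\Lambda}N,\quad\varsigma=\frac1{100\sqrt N}.$$

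The procedure maintains a subspace with an orthonormal basis and orthogonal projector $\Pi$. To *add* a vector is to enlarge the subspace so that it contains that vector. For each new basis vector $v$, one value call gives the finite difference

$$\tilde Ev:=\frac{\varphi(y+\varsigma rv)-\varphi(y)}{\varsigma\sigma r^2}-Bv. \tag{6}$$

This defines $\tilde E$ linearly on the subspace, and the procedure uses it only there. For the analysis, set $\tilde E=E$ on the orthogonal complement of the final subspace, and denote its rows by $\tilde e_l^T$.

A *sample from $p$* is the mean of $N_0$ vectors $e_l$ whose indices are drawn independently from $p$. The drawn indices form the active set. Write $\mathrm{KL}(q\|p)=\sum_lq_l\ln(q_l/p_l)$.

**Procedure P.** Start with $d=0$, $\Pi=0$ and $p$ uniform. Perform the following round $N$ times.

*Step P1.* Add a sample $\gamma$ from $p$. Let $\Pi$ be the resulting projector.

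*Step P2.* For $\eta>0$, let $(\tilde d,\tilde p)$ be the saddle point of

$$\min_z\max_q\ \eta\big[q^T(c+(B+\tilde E\Pi)z)+\|z\|^2\big]+\tfrac12\|z-d\|^2-\mathrm{KL}(q\|p),$$

where $q$ ranges over probability vectors. Let $\mu=\frac12\|\tilde d-d\|^2+\mathrm{KL}(\tilde p\|p)$. Take $\eta=\bar\eta$ if this choice satisfies

$$20t\eta\sqrt\mu\le1. \tag{7}$$

Otherwise take the smallest $\eta\in(0,\bar\eta)$ giving equality in (7).

*Step P3.* Add $\tilde d$ and a sample $\tilde\gamma$ from $\tilde p$. Let $\Pi_+$ be the new projector, and set

$$\zeta=(I-\Pi)\tilde\gamma,\qquad s=\tilde E(I-\Pi)\tilde d,\qquad w_l=\frac{\|(\Pi_+-\Pi)\tilde e_l\|^2}{16t^2}.$$

*Step P4.* Begin the next round with $\Pi_+$ and

$$d_+=\tilde d-\eta\zeta,\qquad (p_+)_l\propto\tilde p_l\exp(\eta s_l-w_l).$$

The output $\bar d$ is the mean of the $N$ vectors $\tilde d$, weighted by their step sizes $\eta$.

**Remark 2.** The saddle point is unique and continuous in $\eta\ge0$, so Step P2 is well defined. That step needs no evaluations. One run, together with test (5), uses at most $3N+1=O(t^{2/3}\log M)$ value calls and $2NN_0=O(t^2\log M)$ gradient calls.

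**Remark 3.** In Step 2, before $Z$ is set, $y$ may be replaced by any $y'$ with
$$\Psi(y';x^k)\le\min\{\Psi(y;x^k),\,-\sigma r_k\|y'-x^k\|\}.$$
The proofs in Section 3 are unchanged. Thus an SQP step with an arbitrary matrix $H_k$ can be tried at the price of one value call.

## 3. Global Convergence and Complexity of the Algorithm

Only the first of the following assumptions is needed for convergence.

**(A1)** All $\varphi_l$ are continuously differentiable.

**(A2)** All $\nabla\varphi_l$ are $\sigma$-Lipschitz.

**(A3)** There is a constant $\Delta$ with $h(x^0)+F(y)-F(y')\le\Delta$ for all accepted points $y,y'$, including $x^0$.

For feasible $x^0$, one can take $\Delta=F(x^0)-\inf\{F(x):h(x)=0\}$ when this is finite. In general, (A3) holds if $F$ is bounded on $\{h\le h(x^0)\}$.

**Lemma 4.** *Let $y_0=x^0,y_1,\dots$ be the accepted points, and let $\delta_i=-\Psi(y_{i+1};y_i)>0$. Under (A1), $\sum\delta_i<\infty$ whenever $\{x^k\}$ has an accumulation point. Under (A3), $\sum\delta_i\le\Delta$.*

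*Proof.* The definition of $\Psi$ gives

$$h(y_{i+1})\le\max\{0,h(y_i)-\delta_i\},\qquad F(y_{i+1})\le F(y_i)+h(y_i)-\delta_i.$$

If no accepted point is feasible, then $\sum\delta_i\le h(x^0)$. Otherwise feasibility persists once reached, and $F$ decreases from then on. Let $y_a$ be the last infeasible point, with $a=0$ if there is none. Using the first inequality for $i<a$ and the second for $i\ge a$, we get, for $j>a$,

$$\sum_{i<j}\delta_i\le h(x^0)+F(y_a)-F(y_j).$$

This is at most $\Delta$ under (A3). If $x^*$ is an accumulation point, then $F(y_j)\ge F(x^*)$, so the sums are bounded. ∎

In particular, no accepted pair $(h,F)$ is dominated by an earlier one, and no filter has to be stored. The proof of the next theorem is the classical argument for methods of the type in [2].

**Theorem 5.** *Suppose that (A1) holds. For all $\sigma>0$, $t\ge1$ and all outcomes of the sampling, Algorithm B is well defined. It either stops at a stationary point or generates a sequence $\{x^k\}$ whose accumulation points are all stationary. Such a point $x^*$ is a feasible KKT point of (1) whenever*

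$$0\notin\operatorname{conv}\{\nabla g_i(x^*):i\in I(x^*)\}. \tag{8}$$

*Proof.* By (4), $\theta$ is continuous and $d(x)$ is locally bounded. Since $\ell_x$ is convex and $\ell_x(0)=0$,

$$\Psi(x+\alpha d(x);x)\le-\alpha\theta(x)+o(\alpha),$$

uniformly for $x$ in bounded sets. Hence Step 2 is finite. Step 3 runs Procedure P at no more than $t+1$ points.

Suppose that a subsequence tends to $x^*$ with $\theta(x^*)>0$. The same estimate bounds $\alpha_k\theta_k$ away from zero along it, which contradicts Lemma 4.

So $\theta(x^*)=0$. By (4), there is a probability vector $p$, supported where $c_l(x^*;x^*)=0$, with $\sum p_l\nabla\varphi_l(x^*)=0$. Under (8), some objective has positive weight. This forces $h(x^*)=0$, and dividing by the total weight of the objectives gives KKT multipliers. ∎

The linear independence hypothesis of [1] implies (8) at every point. We now turn to the main estimate.

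**Lemma 6.** *Suppose that (A2) holds and that Procedure P is run at a point $y$ with $\theta(y)\ge8\sigma r_k^2$. Then (5) holds with conditional probability at least $1/2$.*

*Proof.* Since $\|y-x^k\|\le r_kZ\le r_kt$, we have $\|e_l\|\le t$. Each entry of (6) differs from that of $Ev$ by at most $\varsigma/2$, and there are at most $3N$ basis vectors. Hence

$$\|\tilde e_l-e_l\|\le1/100,\qquad\|\tilde e_l\|\le2t. \tag{9}$$

The ranges of $\Pi_+-\Pi$ in different rounds are orthogonal, so

$$\sum_{\text{rounds}}w_l\le1/4\quad\text{for every }l. \tag{10}$$

Let $\tilde A=B+\tilde E$, and put

$$\ell(z)=\max_l(c+(B+E)z)_l,\qquad\tilde\ell(z)=\max_l(c+\tilde Az)_l.$$

By hypothesis, some $z_0$ satisfies $\ell(z_0)\le-8-\|z_0\|^2/2$. Fix $z=z_0/\max\{1,\|z_0\|\}$. Then $\|z\|\le1$, and convexity gives $\ell(z)\le-4$.

*One round.* By induction, $\Pi d=d$. The optimality conditions in Step P2 are

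$$\tilde d=d-\eta\big[(B+\tilde E\Pi)^T\tilde p+2\tilde d\big],\qquad\tilde p_l\propto p_l\exp\big(\eta(c+(B+\tilde E\Pi)\tilde d)_l\big).$$

Thus $d_+=d-\eta(\tilde A^T\tilde p+2\tilde d+\xi)$, where $\xi=(I-\Pi)(\tilde\gamma-\tilde E^T\tilde p)$. Expanding squares gives

$$\eta(\tilde A^T\tilde p+2\tilde d+\xi)^T(\tilde d-z)=\tfrac12\big(\|d-z\|^2-\|d_+-z\|^2-\|\tilde d-d\|^2+\eta^2\|\zeta\|^2\big).$$

Let $Y=\sum_l\tilde p_l\exp(\eta s_l-w_l)$. For every probability vector $q$, the formulas for $\tilde p$ and $p_+$ give

$$\eta(q-\tilde p)^T(c+\tilde A\tilde d)=\mathrm{KL}(q\|p)-\mathrm{KL}(q\|p_+)-\mathrm{KL}(\tilde p\|p)+q^Tw+\ln Y-\eta\tilde p^Ts.$$

Put $D=\frac12\|d-z\|^2+\mathrm{KL}(q\|p)$, and define $D_+$ likewise. Add the two identities and use $2\tilde d^T(\tilde d-z)\ge\|\tilde d\|^2-\|z\|^2$. This yields

$$\begin{aligned}&\eta\big[q^T(c+\tilde A\tilde d)+\|\tilde d\|^2-\tilde\ell(z)-\|z\|^2\big]\\&\qquad\le D-D_++q^Tw-\mu+(\ln Y-\eta\tilde p^Ts)+\tfrac12\eta^2\|\zeta\|^2-\eta\xi^T(\tilde d-z).\end{aligned} \tag{11}$$

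We estimate the last three terms using

$$W=\tilde p^Tw,\qquad\kappa=\|\gamma-\tilde E^Tp\|+\|\tilde\gamma-\tilde E^T\tilde p\|.$$

First, $s=\tilde E(\Pi_+-\Pi)(\tilde d-d)$, so (7) gives $\eta^2s_l^2\le32t^2\eta^2\mu w_l\le2w_l/25$. Since $w_l\le1/4$, it follows that $(\eta s_l-w_l)^2\le3w_l/4$. The inequality $e^a\le1+a+a^2$ for $|a|\le1$ now gives

$$\ln Y-\eta\tilde p^Ts\le-W/4. \tag{12}$$

Second, suppose that $\zeta\ne0$ and put $v=\zeta/\|\zeta\|$. This vector lies in the range of $\Pi_+-\Pi$. Hence $v^T\gamma=0$ and $|\tilde e_l^Tv|\le4t\sqrt{w_l}\le2t$. With $a_l=\sqrt{\tilde p_l}-\sqrt{p_l}$, we have

$$\tilde p_l-p_l=2\sqrt{\tilde p_l}\,a_l-a_l^2,\qquad\|a\|^2\le\mathrm{KL}(\tilde p\|p)\le\mu.$$

By the Cauchy–Schwarz inequality,

$$\|\zeta\|=v^T(\tilde\gamma-\gamma)\le(\tilde p-p)^T\tilde Ev+\kappa\le8t\sqrt{\mu W}+2t\mu+\kappa.$$

So (7) gives $\eta\|\zeta\|\le0.4\sqrt W+0.1\sqrt\mu+\eta\kappa$, and therefore

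$$\tfrac12\eta^2\|\zeta\|^2\le0.24W+0.015\mu+1.5\eta^2\kappa^2. \tag{13}$$

This also holds for $\zeta=0$. Its term in $W$ is cancelled by (12), which is the purpose of the weights $w_l$.

Third, $\xi^Td=0$ and $\|\xi\|\le\kappa$, so $-\eta\xi^T\tilde d\le\eta\kappa\sqrt{2\mu}\le\mu/4+2\eta^2\kappa^2$.

The right side of (11) is therefore at most

$$D-D_++q^Tw-\mu/2+4\eta^2\kappa^2+\eta\xi^Tz.$$

*Summation.* Sum over the rounds, and let $S=\sum\eta$ and $X=\sum(4\eta^2\kappa^2+\eta\xi^Tz)$. Initially $D\le\frac12+\ln M$. Using (10) and convexity, and then maximizing over $q$, we obtain

$$S\big[\tilde\ell(\bar d)+\|\bar d\|^2-\tilde\ell(z)-\|z\|^2\big]\le\frac\Lambda2+X-\frac12\sum\mu. \tag{14}$$

The errors $\gamma-E^Tp$ and $\tilde\gamma-E^T\tilde p$ have conditional mean zero and second moment at most $t^2/N_0$. By (9), $\mathbb E\kappa^2\le6t^2/N_0+12\cdot10^{-4}$.

The quantities $\eta$, $\Pi$ and $\tilde p$ are fixed before $\tilde\gamma$ is drawn. So the terms $\eta z^T(I-\Pi)(\tilde\gamma-E^T\tilde p)$ are martingale differences, and each is within $\bar\eta/100$ of $\eta\xi^Tz$. Our parameters satisfy

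$$N\bar\eta^2t^2/N_0\le\Lambda/250,\qquad N\bar\eta^2\le\Lambda/4,\qquad N\bar\eta=2\Lambda,\qquad\Lambda\ge2.$$

Consequently,

$$\mathbb E|X|\le0.096\Lambda+0.0012\Lambda+\sqrt{\Lambda/250}+0.02\Lambda<\Lambda/4.$$

Thus $X\le\Lambda/2$ with probability at least $1/2$. Assume this event from now on.

*Case 1: $\sum\mu\ge2\Lambda$.* The bracket in (14) is nonpositive.

*Case 2: $\sum\mu<2\Lambda$.* At least $N/2$ rounds have $\mu\le4\Lambda/N$. In those rounds $20t\eta\sqrt\mu\le80t(\Lambda/N)^{3/2}<1$, so $\eta=\bar\eta$. Hence $S\ge\Lambda$, and the bracket is at most $1$.

In both cases, (9) gives $\ell(\bar d)+\|\bar d\|^2\le-1.99+\|\bar d\|/100$. By (A2),

$$\frac{\Psi(y+r\bar d;y)}{\sigma r^2}\le\ell(\bar d)+\frac{\|\bar d\|^2}2\le-1.99+\frac{\|\bar d\|}{100}-\frac{\|\bar d\|^2}2\le-1-\|\bar d\|.\qquad∎$$

**Theorem 7.** *Suppose that (A1)–(A3) hold and that $1\le t\le M^{1/3}$. For every $\varepsilon>0$ with $T=\sigma\Delta/\varepsilon^2\ge1$, Algorithm B finds and recognizes an $\varepsilon$-stationary iterate after*

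$$O\big(t^{2/3}T\log^2M\big)$$

*value calls on every run, and after an expected number*

$$O\big(M\log(2T)+MT/t+t^2T\log^2M\big)$$

*of gradient calls. The constants are absolute.*

*Proof.* Let $K$ be the first index with $2\sigma\theta_K\le\varepsilon^2$. For $k<K$ we have $\sigma r_k^2\ge\varepsilon^2/(64\sigma)$.

By (A2), $\Psi(x^k+d^k;x^k)\le-\theta_k$, so $\alpha_k=1$. Lemma 4 gives $K\le2T$, and shows that at most $64T$ steps are accepted through (5) before iteration $K$. Procedure P is therefore run at most $66RT$ times. By Remark 2, it remains only to bound the $M(K+1)$ gradient calls of Step 1.

Each iteration $k<K$ ends in one of three ways.

*Case 1: $Z>t$.* From $\theta_k\ge\sigma\|d^k\|^2/2$ and $\theta_k\ge32\sigma r_k^2$ we get $\theta_k\ge\sigma r_k\|d^k\|$. Together with (5), this shows that the $\delta_i$ of this iteration sum to at least $\sigma r_k^2Z$. There are at most $64T/t$ such iterations.

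*Case 2: all $R$ runs fail at a point with $\theta(y)<8\sigma r_k^2$.* Then $r_{k+1}<r_k/2$, unless the algorithm stops. Since $\sigma r_0^2\le\Delta/32$, there are at most $1+\frac12\log_2(2T)$ such iterations.

*Case 3: all $R$ runs fail at a point with $\theta(y)\ge8\sigma r_k^2$.* By Lemma 6, this has conditional probability at most $(t+1)2^{-R}\le1/2$. The expected number of such iterations is at most $\frac12\mathbb EK$.

Hence $\mathbb EK\le128T/t+2+\log_2(2T)$. ∎

The algorithm does not use $\varepsilon$, so these bounds hold for all tolerances without restarting it.

## 4. Lower Bounds

Let $\mathcal C(M,\sigma,\Delta)$ consist of the problems (1), in any dimension, with $I=\emptyset$, $x^0=0$, assumption (A2), and $F(0)-\inf F\le\Delta$.

A *span algorithm* is a possibly randomized algorithm whose query points and output lie in the span of the gradients already returned. Algorithm B, without the option in Remark 3, is a span algorithm. An oracle is *$\tau$-accurate* if each returned value and gradient has error at most $\tau$, in the Euclidean norm for gradients.

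The remaining notation in this section is independent of Procedure P.

### 4.1. The test problems

Fix scalar functions with bounded Lipschitz derivatives as follows:

- $\psi$ is nondecreasing, equals $0$ on $(-\infty,\frac12]$, and equals $1$ on $[1,\infty)$.
- $\omega$ is nonincreasing with values in $[-10,0]$, has $\omega'=-1$ on $[-6,2]$, and is constant on $[3,\infty)$.
- $b$ has values in $[0,1]$, equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and has $|b'|\le2$.
- $S$ is bounded and nondecreasing, and is the identity on $[-6,6]$.
- $P(0)=\zeta(0)=\beta(-1)=0$. The derivative $P'(a)$ is the projection of $a$ onto $[0,1]$, $\zeta'(a)$ is the projection of $2a-1$ onto $[-1,1]$, and $\beta'(a)=(1-|a|)_+$.

The variable $\xi=(u,v,y)$ consists of a scalar $u$ and, for each *stage* $k=1,\dots,K$, a scalar $v_k$ and a vector $y_k$. The vector $y_k$ has distinguished coordinates $y_k^{(0)},\dots,y_k^{(q)}$. Let $y_k^*$ have these coordinates equal to $3,3/\sqrt q,\dots,3/\sqrt q$, and all others zero. Then $\|y_k^*\|<5$.

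Each stage carries linear forms $\lambda_{k1},\dots,\lambda_{ks}$, of norm at most an integer $t\ge1$, such that

$$\lambda_{kj}(y_k^*)=0,\qquad\max\{0,\max_j\lambda_{kj}(y_k)\}\ge y_k^{(0)}-\sqrt q\,y_k^{(i)}\quad(1\le i\le q). \tag{15}$$

Write $\psi_k=\psi(v_k)$, with $\psi_0=1$ and $\psi_{K+1}=0$. Put $z_k=q^{-1}\sum_{i=1}^q\psi(\sqrt q\,y_k^{(i)})$, and define

$$\begin{aligned}\Phi={}&250\Big[\zeta(u)-2\sum_k\psi_k\beta(u-k)\Big]+\sum_kb(u-k)\psi_{k-1}\big[\omega(y_k^{(0)})+\psi(z_k)\omega(v_k)\big]\\&+\sum_k\Big[\psi_{k+1}\omega(v_k)+P(-v_k)+P\big(\|y_k\|-5b(\tfrac{u-k}2)\big)\Big],\\ r_{cj}={}&\sum_{k\equiv c\ (\mathrm{mod}\ 4t)}t^2\,b\big(\tfrac{u-k}t\big)\,S\big(\lambda_{kj}(y_k)/t^2\big).\end{aligned}$$

The objectives are $\Phi$ and the functions $\Phi+r_{cj}$, for $1\le c\le\min\{4t,K\}$ and $1\le j\le s$. Copies of $\Phi$ bring their number up to $M$. Their maximum $\hat F$ satisfies $\hat F(0)\le0$ and $\hat F\ge-600K$.

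The gradients are bounded, and their Lipschitz constant is absolute. Indeed, $z_k$ has an absolutely bounded gradient and a bounded diagonal Hessian almost everywhere. The map $(y,a)\mapsto P(\|y\|-a)$ has a Lipschitz gradient for $a\ge0$. Each $v_k$ and $y_k$ occurs in boundedly many terms of $\Phi$, and near any point only boundedly many terms vary with $u$. In $r_{cj}$ at most one term is nonzero at any point, and the scaling by $t$ bounds its second derivatives.

**Lemma 8.** *Let $v_K<1$ and $0\le\delta\le1/(1000K)$. Every convex combination $g$ of gradients of objectives active at $\xi$ satisfies $\|g+\delta\xi\|>1/100$.*

*Proof.* Suppose not. Define a direction $p$ in the $y$-variables by $p_k=y_k^*-y_k$ if $|u-k|<2$, and $p_k=-y_k$ otherwise. In the first case, which occurs at most four times, $y_k^Tp_k\le25/4$. In the second, $y_k^Tp_k\le0$. Hence

$$-g^Tp\le\|p\|/100+0.025, \tag{16}$$

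and the same holds for each block $p_k$ alone.

Every term of $\Phi$ has nonpositive derivative along $p_k$. So does $r_{cj}$ when $\Phi+r_{cj}$ is active, because then $r_{cj}\ge0$, while $\lambda_{kj}(p_k)=-\lambda_{kj}(y_k)$.

Let $e_k=(\|y_k\|-5b(\frac{u-k}2))_+$. The last term of $\Phi$ has derivative at most $-e_k\min\{1,e_k\}$ along $p_k$. Moreover, $\|p_k\|\le e_k+10$, and $\|p_k\|=e_k$ for all but at most eight $k$. The block version of (16) gives $e_k\le1$. Then (16) gives $\|e\|^2\le(\|e\|+29)/100+0.025$, so $\|e\|\le1$ and $\|p\|\le30$. Consequently,

$$\|y_k\|\le6\ \text{ for all }k,\qquad g^Tp>-1. \tag{17}$$

In particular, $S$ acts as the identity in every $r_{cj}$.

All terms are nonincreasing in each $v_i$, and $-g_{v_i}\le0.011$ whenever $v_i\le1$. The term $P(-v_i)$ therefore forces $v_i>-1$ for all $i$.

Let $k$ be the first index with $v_k<1$. Then $\psi_i=1$ for $i<k$. Also $\psi_i<1/4$ for $i>k$, since the first exception $i$ would give $v_{i-1}<1$ and $g_{v_{i-1}}\le-1/4$.

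The integer translates of $\beta'$ sum to one. Hence the first term of $\Phi$ has $u$-derivative $-250$ if $u\le k-1$, and at least $125$ if $u\ge k+1$. The other two sums in $\Phi$ and the term $r_{cj}$ contribute at most $80+20+12$ in absolute value. Thus $|u-k|<1$.

Now $g_{v_k}\le-\psi(z_k)$. So $z_k<1$, and $\sqrt q\,y_k^{(i)}<1$ for some $i\ge1$. There are two cases.

If $y_k^{(0)}\le2$, the term $\omega(y_k^{(0)})$ has derivative at most $-1$ along $p$.

If $y_k^{(0)}>2$, then (15) gives $\hat F>\Phi+1$. Every active objective then has $r_{cj}>1$, and the derivative of $r_{cj}$ along $p$ is $-r_{cj}$.

In both cases $g^Tp\le-1$, contradicting (17). ∎

### 4.2. The cost of passing the stages

We maintain a set of *revealed* coordinates, which initially contains $u$, by the following rules.

1. Stage 1 is *open* at the start. When stage $k$ opens, $y_k^{(0)}$ is revealed.
2. A gradient call for $\Phi+r_{cj}$ is *addressed* to the stage $k\equiv c$ with $|u-k|<2t$, if there is one. It reveals the coordinates occurring in $\lambda_{kj}$.
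3. An open stage $k$ is *finished* as soon as more than half of $y_k^{(1)},\dots,y_k^{(q)}$ are revealed. It then closes, $v_k$ is revealed, and stage $k+1$ opens.

At a point supported on revealed coordinates, the returned gradient is supported on the updated set. For the $y$-coordinates this follows from $\psi'(0)=0$ and the radial form of the last term of $\Phi$. For an unrevealed $v_k$, use also $P'(0)=0$ and $\psi_{k+1}=\psi_{k-1}\psi(z_k)=0$.

So a span algorithm queries only points supported on revealed coordinates. We call any strategy with this property *restricted*, even if it is told the revealed set.

We use two families of forms.

*Stars.* Here $s=q$ and $\lambda_{ki}=y_k^{(0)}-\sqrt q\,y_k^{(i)}$, with $t\ge\sqrt{q+1}$. Finishing all stages takes more than $Kq/2$ gradient calls.

*Hidden paths.* Here $s=qw$ for an integer $w\ge1$, and $t=\lceil2q^{3/2}\rceil$. Omitting $k$, the coordinates are $y_{i,a}$ for $0\le i\le q$ and $1\le a\le w$. Choose a start $a_0$ and permutations $\pi_1,\dots,\pi_q$ of $\{1,\dots,w\}$, all uniformly and independently, afresh for each stage. The form of *link* $(i,a)$ is

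$$q\,(y_{0,\pi_1(a)}-\sqrt q\,y_{1,a})\quad(i=1),\qquad q^{3/2}(y_{i-1,\pi_i(a)}-y_{i,a})\quad(i\ge2).$$

Put $a_i=\pi_i^{-1}(a_{i-1})$ and $y^{(i)}=y_{i,a_i}$, and call the links $(i,a_i)$ *real*. All forms vanish at $y^*$. The first $i$ real forms sum to $q(y^{(0)}-\sqrt q\,y^{(i)})$, so (15) holds.

**Lemma 9.** *For hidden paths with $q\ge32$, a restricted strategy with at most $Kq/1024$ value calls and $Ks/1024$ gradient calls finishes all stages with probability at most $1/4$.*

*Proof.* Call a stage *cheap* if it is finished after at most $s/256$ gradient calls addressed to it, with at most $q/256$ value calls made while it is open. If all stages are finished, at least $K/2$ are cheap. By Markov's inequality, it suffices to show that each stage is cheap with probability at most $1/8$.

Fix a stage $k$, the data of the other stages, and the strategy's random seed. Consider the modified run in which the term containing $\psi(z_k)$ is deleted and stage $k$ never finishes. It agrees with the true run until stage $k$ is finished there. In the modified run, disclose the following data of stage $k$:

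- the start $a_0$, when the stage opens;
- $\pi_i(a)$, when link $(i,a)$ is called;
- $\pi_i^{-1}(a)$ for every revealed $y_{i-1,a}$, at each value call;
- all of $\pi_i$, as soon as at least $w/2$ of its pairs are known. Layer $i$ is then *heavy*.

These data determine all answers. In particular, at a value call, a link with unknown predecessor has predecessor coordinate zero. Conditional on the disclosures, the permutations are independent and uniform among their extensions, and $a_0$ is independent and uniform until disclosed.

A link is *connected* if known pairs join it to the disclosed start. A call is *lucky* if its link is real but was not connected before the call.

Each call is lucky with conditional probability at most $2/w$. To see this, follow known pairs backward from an unconnected link. If we reach layer $0$, the probability of being real is $0$ or $1/w$. Otherwise we reach an unknown $\pi_i(a)$. It is uniform over more than $w/2$ values and independent of $a_{i-1}$, and the link is real only if the two coincide.

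So the number $X$ of lucky calls among the first $\lfloor s/256\rfloor$ calls addressed to stage $k$ has $\mathbb EX\le q/128$.

Suppose that the stage is cheap, and consider the calls made until it is finished. More than $q/4$ real links have been called, since each reveals at most two of $y^{(1)},\dots,y^{(q)}$ and other links reveal none. Apart from the heavy-layer rule, each gradient call causes at most two pairs to be disclosed, and the start causes one. So at most $q/64+2$ layers are heavy.

Consider a called real link $i\ge2$ in a layer that is not heavy, and suppose that its first call was not lucky. Its pair was then disclosed by an earlier value call. This requires real link $i-1$ to have been called before that value call.

If the first call of link $i-1$ was not lucky either, then at that value call the stage was open, and $i$ was the first unknown pair on the real path. Each value call accounts for at most one such $i$. Therefore

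$$\frac q4<2X+\Big(\frac q{64}+2\Big)+1+\frac q{256}.$$

For $q\ge32$ this gives $X\ge q/16$, which has probability at most $1/8$. ∎

### 4.3. The trade-off

**Theorem 10.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $M\ge C_0$, $T=\sigma\Delta/\varepsilon^2\ge C_0$ and $\nu\ge1$. Suppose that an algorithm makes at most $\nu T$ value calls and $G$ gradient calls, and outputs an $\varepsilon$-stationary point with probability at least $1/2$ on every problem in $\mathcal C(M,\sigma,\Delta)$. Assume either that*

*(a) it is a span algorithm with exact evaluations, or that*

*(b) it is any randomized algorithm and, for some $\tau>0$ independent of the dimension, the guarantee holds for every $\tau$-accurate oracle.*

*Then*

$$G\ge c_0\big(M+M^{2/3}T+\nu^{-3/2}MT\big).$$

*Proof.* We first record a standard proximal estimate, of the kind used in [5]. For $I=\emptyset$, (3) and (A2) give

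$$F(x+d)\ge F(x)-\theta(x)-\sigma\|d\|^2.$$

Hence $F+2\sigma\|\cdot-x\|^2$ has a minimizer $x'$, and $\sigma\|x'-x\|^2\le\theta(x)$. If $x$ is $\varepsilon$-stationary, then $\|x'-x\|\le\varepsilon/\sigma$, and some convex combination of active gradients at $x'$ has norm at most $4\varepsilon$.

*Part (a).* Let $\sigma_1\ge1$ be an absolute Lipschitz constant for the gradients of the test problems, and let $\varepsilon_1=1/400$. By the estimate above and Lemma 8 with $\delta=0$, an $\varepsilon_1$-stationary point has $v_K>1/2$. So a successful span algorithm finishes all stages.

Rescaling the variables and values turns $(\sigma_1,\varepsilon_1)$ into $(\sigma,\varepsilon)$ and preserves $T$. The rescaled problem belongs to the class whenever $K\le c_1T$, where $c_1=\varepsilon_1^2/(600\sigma_1)$. We make three choices.

1. Stars with $K=1$, $q=M-1$ and $t=\lceil\sqrt M\rceil$ give $G=\Omega(M)$.
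2. Stars with $K=\lfloor c_1T\rfloor$, $t=\lfloor((M-1)/4)^{1/3}\rfloor$ and $q=t^2-1$ give $G=\Omega(M^{2/3}T)$.
3. Take hidden paths with the same $K$, with $q=\lceil2048\nu/c_1\rceil$ and $w=\lfloor(M-1)/(4tq)\rfloor$. Then $\nu T\le Kq/1024$. If $w\ge1$, Lemma 9 gives $G>Kqw/1024=\Omega(\nu^{-3/2}MT)$. If $w=0$, then $M=O(\nu^{5/2})$, so $\nu^{-3/2}M=O(M^{2/5})$ and the second choice suffices.

*Part (b).* We reduce to restricted strategies, working before the rescaling. Let $\hat f_j$ be the objectives of a test problem in dimension $D$, and let $\Gamma$ bound their gradients. Put

$$\delta=\frac1{1000K},\qquad R=1+\frac{5\Gamma+1}\delta,\qquad\rho(x)=b(\|x\|/R)\,x.$$

Then $\|\rho\|\le2R$, $\|\rho'\|\le5$, and $\rho'$ is $O(1/R)$-Lipschitz. For a uniformly random $n\times D$ matrix $U$ with orthonormal columns, define

$$f_j(x)=\hat f_j(U^T\rho(x))+\tfrac\delta2\|x\|^2.$$

The initial gap is still at most $600K$. The gradients still have an absolute Lipschitz constant, which we take as $\sigma_1$.

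For $\|x'\|\ge R-1$, every convex combination of gradients has norm at least $1$. For $\|x'\|<R$, multiplying a combination of active gradients by $U^T$ gives the vector in Lemma 8. Hence, at an $\varepsilon_1$-stationary point $x$, the $v_K$-coordinate of $U^T\rho(x)$ exceeds $1/2$.

Let the oracle replace by zero all coordinates of $U^T\rho(x)$ of modulus at most $\tau'$ before evaluating $\hat f_j$ and $\nabla\hat f_j$. For a small $\tau'\in(0,\frac12)$ independent of $n$, this oracle has the required accuracy.

Compare this run with the run in which all unrevealed coordinates are also replaced by zero. The second run is a restricted strategy, with $U$ as part of its seed, and it uses only the revealed columns of $U$. Given its past, each other column $U_a$ is uniform on a unit sphere in a space of dimension at least $n-D$. Therefore

$$\Pr\big(|U_a^T\rho(x)|>\tau'\big)\le\frac{4R^2}{(n-D)\tau'^2}$$

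at each query and at the output.

By a union bound, with probability tending to one as $n\to\infty$, the two runs coincide and success requires finishing all stages. The three choices in part (a) now apply. ∎

**Corollary 11.** *There is an absolute constant $C$ such that the following holds for $M,T\ge C$ and $\nu\ge C\log^2M$. Among span algorithms on $\mathcal C(M,\sigma,\Delta)$ with at most $\nu T$ value calls and success probability at least $1/2$, the least gradient budget is given by (2), up to factors polylogarithmic in $M$ and $T$.*

*Proof.* The lower bound is Theorem 10(a). For the upper bound, apply Theorem 7 with

$$t=\min\big\{M^{1/3},(\nu/(C\log^2M))^{3/2}\big\},$$

and stop at twice the bound on the expected number of gradient calls. ∎

## 5. Concluding Remarks

Algorithm B has the conclusion stated in [1, Theorem 9], with linear independence weakened to (8) at the limit point and with no hypothesis on quasi-Newton matrices. Under (A2) and (A3), it also quantifies what an active set can save. Up to logarithms, multiplying the value calls by $\nu$ divides the leading gradient cost by $\nu^{3/2}$, until $\nu=M^{2/9}$. In high dimension no span algorithm does better, and further value calls do not help.

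These results count evaluations only. The subproblems retain all $M$ stored gradients, and no claim is made about running time or numerical performance. It remains open whether an algorithm that leaves the span of the gradients and uses unbounded precision can improve the trade-off.
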